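\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\LARGE \bf Exact topology-independent consensus conditions for undirected networks with mixed interaction patterns and time-delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies consensus in undirected multidimensional networks whose links draw their interaction patterns from a finite library of real, possibly non-symmetric, matrices. Delays are constant and equal in the two directions of a link. Without delays, consensus holds on every connected graph, robustly to small errors in the patterns, if and only if one pattern is positive stable and a linear matrix inequality in one complex matrix is feasible. This condition is strictly weaker than a common quadratic Lyapunov function. When intra-layer couplings are positive and delay-free, we determine the exact cross-layer strength up to which no delays can destabilize any network. Both conditions are necessary already for unweighted graphs of maximum degree three. When each pattern has given intra- and cross-layer delays and a bound on its Laplacian, we determine, away from the origin, the closure of the characteristic roots of all weighted networks. The proofs rest on realizing an arbitrary tuple of real positive definite matrices on a common invariant subspace of graph Laplacians.
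\end{abstract}

\section{Introduction}
In a multilayer network, each agent carries $d\ge2$ state variables, one for each layer. Two neighboring agents influence each other through a $d\times d$ matrix, the \emph{interaction pattern} of their link. Its diagonal entries are the \emph{intra-layer} interactions and its other entries are the \emph{cross-layer} interactions. Large networks usually contain several kinds of links, and their topology is seldom known. One would therefore like to decide from the patterns alone whether the agents will agree, and which delays they can tolerate.

Delay margins of undirected single-layer networks are known for uniform and non-uniform constant delays \cite{Olfati,Bliman}. Matrix-weighted consensus was analyzed in \cite{Trinh} for symmetric positive semidefinite weights, and leader-following designs with non-symmetric weights were given in \cite{Zhao}. Vu \emph{et al.} \cite{Vu} considered a non-symmetric pattern $A=I+C$ repeated on all links. They showed that the delay-free network achieves a consensus exactly when $-A$ is Hurwitz, and that cross-layer delay alone is harmless if $C$ has spectral radius $\rho(C)<1$. Neither condition involves the graph. More general patterns were left open.

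With several patterns, the network is described by several Laplacians, which need not commute. The modal decomposition behind \cite{Vu} and the master stability function \cite{Pecora} is then unavailable, apart from special cases \cite{Sorrentino}, and one is left with coupled equations whose size grows with the network \cite{Genio}. Sufficient conditions of fixed size follow from matrix phases \cite{Wang}, or from a multiplier that makes every component passive, as proposed for power grids in \cite{Vorobev,Gorbunov}. The conservatism of such tests is a current concern \cite{Gorbunov,Peng}. Multiplier tests are known to be exact against sufficiently rich classes of operators \cite{Meinsma}. However, the destabilizing operators supplied by such results need not be graph Laplacians.

This paper shows that graphs are already rich enough, and derives exact conditions from this fact. First, we characterize the libraries that give robust delay-free consensus on all connected undirected graphs (Theorem~\ref{thm:free}). Second, for positive and delay-free intra-layer couplings, we find the quantities that replace $\rho(C)$ under a common cross-layer delay and under link-dependent ones (Theorem~\ref{thm:cross}). In both theorems, failure occurs on an unweighted graph in which no agent has more than three neighbors. Third, for given delays of both kinds and a spectral bound for each pattern, we locate the characteristic roots of all weighted networks (Theorem~\ref{thm:both}). The sufficiency proofs follow the known multiplier and homotopy argument \cite{Vorobev,Gorbunov}. The contribution is the necessity, which to our knowledge is new. It also reveals effects that commuting Laplacians cannot show. For example, two patterns may give consensus on every graph, yet become unstable when ordinary links with $A=I$ are added to the library.

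Section~\ref{sec:model} formulates the problem. Section~\ref{sec:main} contains the consensus conditions and their proofs. Section~\ref{sec:two} treats two-layer networks and examples, and Section~\ref{sec:end} concludes.

\section{Problem formulation}
\label{sec:model}
We write $\jmath=\sqrt{-1}$ and $\He M=(M+M^*)/2$. The spectral norm is $\|\cdot\|$, and $E_{pq}$ are the matrix units. The symbols $\succeq$ and $\succ$ refer to the order of Hermitian matrices.

A \emph{library} is a finite set $\mc A=\{A_1,\ldots,A_m\}\subset\mb R^{d\times d}$, $d\ge2$. We write $A_k=D_k+C_k$, where $D_k$ is the diagonal part of $A_k$. Consider $n\ge2$ agents with states $x_i\in\mb R^d$, placed at the vertices of a graph $\mc G=(\mc V,\mc E)$.

\begin{Assumption}\label{as:1}
The graph $\mc G$ is simple, undirected and connected.
\end{Assumption}

\begin{Assumption}\label{as:2}
Each edge $e$ has a weight $w_e>0$, a pattern $A_{k(e)}\in\mc A$ and constant delays $\tau_{1,e},\tau_{2,e}\ge0$, shared by its two endpoints.
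\end{Assumption}

A \emph{network} is a system satisfying these assumptions and
\begin{align}
\dot x_i(t)=\sum_{e=\{i,j\}\in\mc E}w_e\big[&D_{k(e)}(x_j-x_i)(t-\tau_{1,e})\nonumber\\
&+C_{k(e)}(x_j-x_i)(t-\tau_{2,e})\big].\label{eq:net}
\end{align}
It is \emph{sparse} if all $w_e=1$ and every vertex has degree at most three. The model of \cite{Vu} is the case $m=1$, $D_1=I$, $w_e=1$, with delays independent of $e$.

The \emph{type} of an edge consists of its pattern $D+C$ and its delays $\tau_1,\tau_2$. We represent it by $F(s)=De^{-s\tau_1}+Ce^{-s\tau_2}$. Let $F_1,\ldots,F_r$ be the types, let $L_k$ be the weighted Laplacian of the edges of type $k$, and put $L=\sum_kL_k$. The characteristic matrix of \eqref{eq:net} is
\begin{equation*}
\Delta(s)=sI+\sum\nolimits_kL_k\otimes F_k(s).
\end{equation*}
We have $\det\Delta(s)=s^d\chi(s)$, where $\chi$ is the determinant of the restriction of $\Delta$ to the disagreement space $\mathbf 1^\perp\otimes\mb C^d$. The zeros of $\chi$ are the \emph{roots} of the network.

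The network \emph{achieves a consensus} if $x_i(t)-x_j(t)\to0$ for all $i,j$ and all continuous initial functions. This holds if and only if every root has a negative real part \cite{Hale}. We call the network \emph{unstable} if some root has a positive real part.

\begin{Problem}
Given $\mc A$, decide whether \eqref{eq:net} achieves a consensus for every graph and every placement of the patterns, first without delays and then with delays.
\end{Problem}

Two standard facts will be used. By \emph{Hurwitz's theorem}, if analytic functions converge locally uniformly to $f\not\equiv0$, then each neighborhood of a zero of $f$ eventually contains zeros of these functions. Next, let the patterns and delays of a network depend continuously on $t\in[0,1]$. The roots with $\re s\ge0$ stay in a fixed disk. By the argument principle, consensus at $t=0$ implies consensus at $t=1$ if no root lies on the imaginary axis for any $t$. We call this the \emph{continuity principle}.

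\section{Consensus conditions}
\label{sec:main}
We first replace the Laplacians by arbitrary positive semidefinite matrices. Convex separation then gives the conditions for the different assumptions on the delays.

\subsection{A master equation with matrix arguments}
For a repeated pattern, the roots solve $\det(sI+\lambda F(s))=0$, where $\lambda$ is a Laplacian eigenvalue. For several types, we take Hermitian $N\times N$ matrices $Q_k\succeq0$ and consider
\begin{equation*}
\phi_Q(s)=\det\Big(sI+\sum\nolimits_kQ_k\otimes F_k(s)\Big).
\end{equation*}
This entire function is nonzero for large positive $s$. By vectorization, $\phi_Q(s)=0$ if and only if
\begin{equation}\label{eq:master}
sX+\sum\nolimits_kF_k(s)XQ_k^\top=0
\end{equation}
has a nonzero solution $X\in\mb C^{d\times N}$.

The next lemma is a finite counterpart of a classical fact: a contraction is the action of a Gaussian Mehler kernel on linear functions \cite{Janson}. We use the existence of spherical designs \cite{Seymour}. For all $N\ge2$ and $t\ge1$, there is a finite subset of the unit sphere of $\mb R^N$ on which every polynomial of degree at most $t$ has the same mean as on the sphere.

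\begin{Lemma}\label{lem:real}
Let $Q_1,\ldots,Q_r$ be real symmetric $N\times N$ matrices, $N\ge2$, with $0\prec Q_k\prec\Lambda_kI$. There are weighted graphs on a common finite vertex set, with pairwise disjoint edge sets and Laplacians $L_k\preceq\Lambda_kI$, and a real matrix $V$ of rank $N$, such that
\[
L_kV=VQ_k,\qquad k=1,\ldots,r.
\]
\end{Lemma}
\begin{proof}
Put $T_k=I-2Q_k/\Lambda_k$, so that $\|T_k\|<1$. Choose an integer $p\ge1$ with
\[
\eta:=\frac{p}{p+N-1}\ge\max_k\|T_k\|.
\]
Let $\sigma$ be the uniform probability measure on the sphere. For a unit vector $u$, the number $c=\int(1+u^\top v)^p\,d\sigma(v)$ does not depend on $u$, and
\begin{equation}\label{eq:beta}
\int(1+u^\top v)^p\,v\,d\sigma(v)=c\,\eta\,u.
\end{equation}
Indeed, the integral is parallel to $u$ by symmetry. The variable $t=u^\top v$ has density proportional to $(1-t^2)^{(N-3)/2}$. After weighting by $(1+t)^p/c$, the variable $(1+t)/2$ has a beta distribution with parameters $p+\frac{N-1}2$ and $\frac{N-1}2$, so $t$ has mean $\eta$.

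Let $v_1,\ldots,v_n$ be a spherical design of degree $p+1$, and let $V$ have rows $v_i^\top$. Then $V^\top V=(n/N)I$, so $V$ has rank $N$. For a symmetric orthogonal matrix $R$, define
\[
W(R)_{ij}=\frac{(1+v_i^\top Rv_j)^p}{nc}.
\]
This matrix is symmetric and nonnegative. By the design property its rows sum to one, and \eqref{eq:beta} with $u=Rv_i$ gives $W(R)V=\eta VR$.

The eigenvalues of $T_k/\eta$ lie in $[-1,1]$. Diagonalizing it shows that it is a convex combination of symmetric orthogonal matrices $R$. The same combination of the matrices $W(R)$ is a symmetric stochastic matrix $W_k$ with $W_kV=VT_k$.

To separate the edge sets, let $S_k$ be the permutation matrix of the involution $a\mapsto k-a$ of $\mb Z/r\mb Z$. Replace $W_k$ by $W_k\otimes S_k$ and $V$ by $V\otimes\mathbf 1_r$. The preceding properties are preserved, and $W_k$ now joins $(i,a)$ to $(j,b)$ only if $a+b=k$ modulo $r$. The Laplacians $L_k=\frac{\Lambda_k}2(I-W_k)$ have the required properties.
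\end{proof}

\begin{Lemma}\label{lem:root}
Let $Q_k$ be Hermitian, with $0\preceq Q_k\preceq\Lambda_kI$ and $\Lambda_k>0$, and let $s_0\ne0$ be a zero of $\phi_Q$. Every neighborhood of $s_0$ contains a root of a network with types among $F_1,\ldots,F_r$ and with $L_k\preceq\Lambda_kI$.
\end{Lemma}
\begin{proof}
Replace $Q_k$ by the real symmetric matrix $\left[\begin{smallmatrix}\re Q_k&-\im Q_k\\ \im Q_k&\re Q_k\end{smallmatrix}\right]$. These matrices are simultaneously unitarily similar to $\diag(Q_k,\bar Q_k)$, so $s_0$ remains a zero. Next replace $Q_k$ by $(1-2\epsilon)Q_k+\epsilon\Lambda_kI$. For small $\epsilon>0$, Hurwitz's theorem gives a zero $s_1\neq0$ in the prescribed neighborhood.

Lemma~\ref{lem:real} now applies, and $V\otimes I$ maps the kernel of $s_1I+\sum_kQ_k\otimes F_k(s_1)$ injectively into the kernel of $\Delta(s_1)$. Since $s_1\ne0$, it is a root of a connected component with at least two vertices. This component is the required network.
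\end{proof}

These networks are weighted and dense. The following lemma removes both features by changing the time scale.

\begin{Lemma}\label{lem:sparse}
Suppose that a network is unstable and that $\det F_k\not\equiv0$ for each of its types. Then there is an unstable sparse network whose types are among the same types, with all delays multiplied by one factor $\kappa>0$.
\end{Lemma}
\begin{proof}
Writing the Laplace variable as $s/\kappa$, we need a sparse graph with Laplacians $\tilde L_k$ for which
\[
\tilde\Delta(s)=\kappa^{-1}sI+\sum\nolimits_k\tilde L_k\otimes F_k(s)
\]
is singular at a point with $\re s>0$. Let $s_0$ be a root of the given network with $\re s_0>0$. If some $F_k(s_0)$ is singular, Hurwitz's theorem applied to $\det(\kappa^{-1}sI+2F_k(s))$, $\kappa\to\infty$, shows that one edge suffices. Otherwise, fix a closed disk $U$ centered at $s_0$, in the open right half-plane, on which all $F_k$ are invertible.

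For a large integer $h$, replace each vertex $i$ by a complete binary tree $B_i$ of depth $h$, with $M=2^{h+1}-1$ vertices and edges of type $F_1$. Replace each edge $e=\{i,j\}$ by a path of $\ell_e=\lceil h^2/w_e\rceil$ edges of its own type $F_e$, joining a leaf of $B_i$ to a leaf of $B_j$. Use no leaf twice. This graph is connected and has maximum degree three. Set $\kappa=Mh^2$.

Let $K$ be the Laplacian of the union of the trees, and $K_e$ that of the path $e$. Form a basis $Z=[Z_0\ Z_1\ Z_2]$ of the real functions on the new graph as follows.
\begin{itemize}
\item The $i$th column of $Z_0$ equals $h$ on $B_i$, vanishes on the other trees, and is affine along each path.
\item The columns of $Z_1$ span the functions that have mean zero on each tree and are affine along each path. They are normalized by $Z_1^\top KZ_1=I$.
\item For each $e$, $Z_2$ contains a $K_e$-orthonormal basis of the functions supported in the interior of the path $e$. Let $J_e$ be the coordinate projection onto these columns.
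\end{itemize}
Let $b_e\in\mb R^n$ be the incidence vector of $e$ in the given graph. We claim that, in spectral norm as $h\to\infty$,
\begin{align*}
Z^\top KZ&=\diag(0,I,0),\\
Z^\top K_eZ&=\diag(w_eb_eb_e^\top,0,J_e)+o(1),\\
\kappa^{-1}Z^\top Z&=\diag(I_n,0,0)+o(1).
\end{align*}
The first relation holds by construction. The paths contain $O(h^2)$ vertices in total, so $\kappa^{-1}Z_0^\top Z_0=I+O(h^2/M)$. Also, $Z_0^\top K_eZ_0=(h^2/\ell_e)b_eb_e^\top$ and $Z_2^\top K_eZ_2=J_e$.

For a unit vector $y$, the Cauchy--Schwarz inequality along the trees and the paths gives $\|Z_1y\|_\infty\le\sqrt{2h}$ and $\|Z_2y\|_\infty=O(h)$. Therefore
\begin{gather*}
\|Z_1^\top K_eZ_1\|\le 8h/\ell_e,\qquad \kappa^{-1}\|Z_1\|^2=O(1/h),\\
\kappa^{-1}\|Z_2\|^2=O(h^2/M).
\end{gather*}
This settles the diagonal blocks. We have $Z_0^\top K_eZ_2=0$, because an affine function is harmonic in the interior of a path. Each remaining off-diagonal block tends to zero by Cauchy--Schwarz, since one of its two diagonal blocks tends to zero and the other is bounded. The claim follows.

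Hence, uniformly on $U$, the matrix $(Z\otimes I)^\top\tilde\Delta(s)(Z\otimes I)$ equals
\[
\diag\Big(\Delta(s),\ I\otimes F_1(s),\ \sum\nolimits_eJ_e\otimes F_e(s)\Big)+o(1).
\]
The inverses of the last two blocks are bounded on $U$ independently of $h$. For large $h$, the Schur complement onto the first block is thus analytic, has the fixed size $nd$, and converges to $\Delta(s)$ uniformly on $U$. By Hurwitz's theorem it is singular somewhere in $U$, and so is $\tilde\Delta$.
\end{proof}

\subsection{Delay-free networks}
We call $P\in\mb C^{d\times d}$ a \emph{multiplier} of a set $\mc F\subset\mb C^{d\times d}$ if
\begin{equation}\label{eq:mult}
\He(\jmath P)\succeq0,\qquad \He(PF)\succ0\quad\forall F\in\mc F.
\end{equation}
For a finite set, this is a linear matrix inequality (LMI). A \emph{weak multiplier} is a nonzero $P$ that satisfies \eqref{eq:mult} with $\succeq$ in place of $\succ$.

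A common quadratic Lyapunov matrix is a Hermitian multiplier. In general, $P$ need not be Hermitian and $\He P$ may be indefinite. As in the off-axis circle criterion \cite{Cho}, this freedom arises because only positive frequencies have to be examined.

\begin{Lemma}\label{lem:mult}
If $\omega\ge0$ and $\{F_1(\jmath\omega),\ldots,F_r(\jmath\omega)\}$ has a multiplier, then $\pm\jmath\omega$ are not roots of any network with these types.
\end{Lemma}
\begin{proof}
For some $\delta>0$,
\[
\He\big((I\otimes P)\Delta(\jmath\omega)\big)\succeq\sum\nolimits_kL_k\otimes\He(PF_k(\jmath\omega))\succeq\delta L\otimes I.
\]
The last matrix is positive definite on the disagreement space, so $\chi(\jmath\omega)\ne0$. The roots are symmetric about the real axis.
\end{proof}

\begin{Lemma}\label{lem:weak}
If all $A_k$ are nonsingular and $\mc A$ has no weak multiplier, then some sparse delay-free network is unstable.
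\end{Lemma}
\begin{proof}
Suppose that no such network is unstable. By Lemmas~\ref{lem:root} and \ref{lem:sparse} with $F_k=A_k$, no function $\phi_Q$ vanishes in the open right half-plane. Fix $s$ with $\re s>0$, and consider the convex cone
\[
\Big\{sY_0+\sum\nolimits_{k=1}^mA_kY_k:\ Y_0,\ldots,Y_m\succ0\Big\}\subset\mb C^{d\times d}.
\]
It does not contain $0$, for otherwise $X=Y_0^{1/2}$ and $Q_k^\top=X^{-1}Y_kX^{-1}$ would solve \eqref{eq:master}. Hence some functional $\re\tr(P\,\cdot)$ with $\|P\|=1$ is nonnegative on the cone. This means that $\He(sP)\succeq0$ and $\He(PA_k)\succeq0$ for all $k$. As $s\to\jmath$, any limit point of these matrices $P$ is a weak multiplier, a contradiction.
\end{proof}

\begin{Theorem}\label{thm:free}
For any library $\mc A$, the following statements are equivalent.
\begin{itemize}
\item[(i)] There is $\epsilon>0$ such that every delay-free network whose patterns are real matrices within distance $\epsilon$ of $\mc A$ achieves a consensus.
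\item[(ii)] Statement (i) holds for sparse networks.
\item[(iii)] The matrix $-A_1$ is Hurwitz and $\mc A$ has a multiplier.
\end{itemize}
\end{Theorem}
\begin{proof}
(iii)$\Rightarrow$(i). For small $\epsilon$, a multiplier of $\mc A$ is also a multiplier of the convex hull of its $\epsilon$-neighborhood. Move the pattern of every edge along a line segment to $A_1$. By Lemma~\ref{lem:mult}, no root meets the imaginary axis. At the endpoint, $\chi(s)=\prod_{i=2}^n\det(sI+\lambda_iA_1)$, where $\lambda_i>0$ are the nonzero eigenvalues of $L$. This polynomial is Hurwitz, and the continuity principle applies.

(i)$\Rightarrow$(ii) is immediate.

(ii)$\Rightarrow$(iii). Single-edge networks show that $-A$ is Hurwitz for every real $A$ within distance $\epsilon$ of $\mc A$. By Lemma~\ref{lem:weak}, the library $\{A_k\pm\epsilon E_{pq}\}_{k,p,q}$ has a weak multiplier $P$. Averaging over the sign gives $\He(PA_k)\succeq0$.

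Suppose that $x^*\He(PA_k)x=0$ for some $x\ne0$. Both semidefinite matrices $\He(P(A_k\pm\epsilon E_{pq}))$ then annihilate $x$, so $\He(PE_{pq})x=0$. With $y=P^*x$ and the coordinate vectors $\mathbf e_p$, this reads
\[
x_qP\mathbf e_p+y_p\mathbf e_q=0\qquad\forall p,q.
\]
Choose $q$ with $x_q\neq0$. Then $P\mathbf e_p=-(y_p/x_q)\mathbf e_q$. Substituting this into the equation for an index $q'\ne q$ gives $y_p=0$. Thus $P=0$, a contradiction, and $P$ is a multiplier of $\mc A$.
\end{proof}

Without the robustness requirement, (iii) remains sufficient and a weak multiplier remains necessary. The only undecided libraries are those with $-A_1$ Hurwitz that have a weak multiplier but no multiplier.

\subsection{Networks with cross- and intra-layer time-delays}
A multiplier also gives a delay margin for every graph.

\begin{Corollary}
Suppose that Theorem~\ref{thm:free}(iii) holds with $\|P\|=1$ and $\He(PA_k)\succeq\delta I$, $\delta>0$. Put $a=\max_k(\|D_k\|+\|C_k\|)$. Every network whose delays are all smaller than $\delta/(a^2\lambda_{\max}(L))$ achieves a consensus.
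\end{Corollary}
\begin{proof}
Factoring $\sum_kL_k\otimes F_k(\jmath\omega)$ through the weighted incidence matrix bounds its norm by $a\lambda_{\max}(L)$. A root $\jmath\omega$ must therefore have $|\omega|\le a\lambda_{\max}(L)$. At such a frequency, each $F_k(\jmath\omega)$ differs from its pattern by less than $\delta$, so Lemma~\ref{lem:mult} excludes the root. The same is true as the delays shrink to zero. Theorem~\ref{thm:free} and the continuity principle finish the proof.
\end{proof}

Next, let the intra-layer interactions be delay-free and the cross-layer delays be arbitrary. For $z\in\mb C$, put $\mc A(z)=\{D_k+zC_k:1\le k\le m\}$, and define
\begin{align*}
\gamma_{\rm het}&=\sup\Big\{\gamma\ge0:\ \textstyle\bigcup_{|z|\le\gamma}\mc A(z)\text{ has a multiplier}\Big\},\\
\gamma_{\rm com}&=\sup\big\{\gamma\ge0:\ \mc A(z)\text{ has a multiplier }\forall|z|\le\gamma\big\}.
\end{align*}
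In the second definition, the multiplier may depend on $z$. Scaling all $C_k$ by $g>0$ divides both numbers by $g$.

\begin{Theorem}\label{thm:cross}
Suppose that all $D_k\succ0$, and consider networks with $\tau_{1,e}=0$ and arbitrary delays $\tau_{2,e}\ge0$.
\begin{itemize}
\item[(i)] If $\gamma_{\rm het}>1$, every such network achieves a consensus.
\item[(ii)] Some such network is unstable if and only if $\gamma_{\rm het}<1$. In that case, it can be chosen sparse.
\end{itemize}
For networks with an arbitrary common delay $\tau_{2,e}=\tau_2$, the same statements hold with $\gamma_{\rm com}$ in place of $\gamma_{\rm het}$.
\end{Theorem}
\begin{proof}
Let $\gamma$ denote the relevant threshold. If $\gamma>1$, replace $C_k$ by $tC_k$, $t\in[0,1]$. At $t=0$, the network is delay-free with symmetric positive definite patterns and achieves a consensus. Lemma~\ref{lem:mult}, with $z=te^{-\jmath\omega\tau_{2,e}}$, excludes imaginary roots for all $t$. This proves (i). If $\gamma=1$, then (i) applies to $tC_k$ for every $0<t<1$, and Hurwitz's theorem excludes instability at $t=1$.

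Now let $\gamma<1$. There are $\gamma_0\in(0,1)$ and a compact set $\mc F$ without a multiplier, of the following form. For link-dependent delays, $\mc F=\bigcup_{|z|=\gamma_0}\mc A(z)$; the circle suffices by convexity. For a common delay, $\mc F=\mc A(z)$ for one $z$ with $|z|=\gamma_0$. Here $z\ne0$, since $I$ is a multiplier of $\mc A(0)$.

The convex hull of the compact set
\[
\{Fuu^*:\ F\in\mc F\cup\{\jmath I\},\ u\in\mb C^d,\ \|u\|=1\}
\]
contains $0$, since a strictly separating functional would give a multiplier. Thus there are $Y_0,\ldots,Y_r\succeq0$, not all zero, with
\begin{equation}\label{eq:dual}
\jmath Y_0+\sum_{l=1}^r\big(D_{k_l}+\gamma_0e^{-\jmath\theta_l}C_{k_l}\big)Y_l=0,
\end{equation}
where $\theta_l\in[0,2\pi)$. For a common delay, all $\theta_l$ are equal.

Put $Y=\sum_{l\ge1}Y_l$. A vector in $\ker Y$ is annihilated by each $Y_l$, $l\ge1$, and then by $Y_0$ because of \eqref{eq:dual}. In particular, $Y\ne0$. Write $Y=XX^*$ with $X$ of full column rank. Then $Y_l=XR_l^\top X^*$ for $l=0,\ldots,r$, where $R_l\succeq0$ and $\sum_{l\ge1}R_l=I$. For $\epsilon\ge0$, define
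\begin{align*}
f_\epsilon(\xi)=\det\Big(&\jmath(R_0+\epsilon I)\otimes I\\
&+\sum_{l=1}^rR_l\otimes\big(D_{k_l}+e^{-\xi-\jmath\theta_l}C_{k_l}\big)\Big).
\end{align*}
Canceling $X^*$ on the right of \eqref{eq:dual} and vectorizing shows that $f_0$ vanishes at $\xi=-\ln\gamma_0>0$. As $\xi\to+\infty$, the matrix above tends to one with a positive definite Hermitian part, so $f_\epsilon\not\equiv0$. By Hurwitz's theorem, we can fix $\epsilon>0$ such that $f_\epsilon$ has a zero with $\re\xi>0$.

Let $Q_l=(R_0+\epsilon I)^{-1/2}R_l(R_0+\epsilon I)^{-1/2}$. Give type $l$ the pattern $A_{k_l}$, no intra-layer delay, and the cross-layer delay $T+\theta_l$, where $T$ is a positive multiple of $2\pi$. As $T\to\infty$,
\[
\phi_Q(\jmath+\xi/T)\longrightarrow\frac{f_\epsilon(\xi)}{\det(R_0+\epsilon I)^d}
\]
locally uniformly in $\xi$. For large $T$, the function $\phi_Q$ therefore has a zero in the open right half-plane, and Lemma~\ref{lem:root} gives an unstable network. Since $F_l(s)\to D_{k_l}$ as $s\to+\infty$, Lemma~\ref{lem:sparse} gives a sparse one. Both steps preserve equality of the delays.
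\end{proof}

\begin{Remark}
The threshold $\gamma_{\rm het}$ is found by bisection on a finite LMI. By the matrix Fej\'er--Riesz theorem \cite{Dritschel}, a Hermitian function $H+zB+\bar zB^*$ that is positive semidefinite on $|z|=1$ equals $(U+zV)^*(U+zV)$ there, for some matrices $U,V$. Apply this after subtracting a small multiple of $I$. It follows that $P$ is a multiplier of $\bigcup_{|z|\le\gamma}\mc A(z)$ if and only if $\He(\jmath P)\succeq0$ and, for some Hermitian $S_1,\ldots,S_m$,
\[
\begin{bmatrix}S_k&\gamma PC_k\\ \gamma(PC_k)^*&2\He(PD_k)-S_k\end{bmatrix}\succ0,\qquad k=1,\ldots,m.
\]
\end{Remark}

\begin{Remark}
For one pattern $I+C$, both thresholds equal $1/\rho(C)$. If $\gamma\rho(C)<1$, choose $S$ with $\gamma\|SCS^{-1}\|<1$ and take $P=S^*S$. Conversely, $I+zC$ is singular when $-1/z$ is an eigenvalue of $C$. Theorem~\ref{thm:cross} thus contains \cite[Thm.~2]{Vu} and shows that its threshold is sharp.
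\end{Remark}

Finally, we allow both delays. With an intra-layer delay, the size of the Laplacians has to be restricted. Fix the two delays of each pattern, so that $A_k$ has a single type $F_k$, and fix $\Lambda_1,\ldots,\Lambda_m>0$. Let $\mc N$ be the class of all weighted networks with these types and $\lambda_{\max}(L_k)\le\Lambda_k$. For $s\ne0$, let $G(s)$ be the $md\times md$ matrix whose $(k,l)$ block is $\Lambda_kF_l(s)/s$. Consider the LMI
\begin{equation}\label{eq:dg}
\He\Pi\succeq0,\qquad\He\big(\Pi(I+G(s))\big)\succ0
\end{equation}
in the unknown $\Pi=\diag(\Pi_1,\ldots,\Pi_m)$, $\Pi_k\in\mb C^{d\times d}$. This is a form of the $(D,G)$-scaling test \cite{Fan,Meinsma}.

\begin{Theorem}\label{thm:both}
For the class $\mc N$, the following statements hold.
\begin{itemize}
\item[(i)] A point $s\neq0$ belongs to the closure of the set of roots of networks in $\mc N$ if and only if \eqref{eq:dg} is infeasible at $s$. In particular, $\mc N$ contains no unstable network if and only if \eqref{eq:dg} is feasible whenever $\re s>0$.
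\item[(ii)] If Theorem~\ref{thm:free}(iii) holds and \eqref{eq:dg} is feasible at $s=\jmath\omega$ for every $\omega>0$, then every network in $\mc N$ achieves a consensus.
\end{itemize}
\end{Theorem}
\begin{proof}
(i) For a matrix $Y$ with block rows $Y_1,\ldots,Y_m$ of height $d$, put $X=-s^{-1}\sum_kF_k(s)Y_k$. The $k$th diagonal block of $(I+G(s))YY^*$ is
\[
H_k=(Y_k-\Lambda_kX)Y_k^*.
\]

Suppose that \eqref{eq:dg} holds and that $s$ is a root of a network in $\mc N$. Then $sX+\sum_kF_k(s)XL_k=0$ for some $X\neq0$. Take $Y_k=XL_k$. We get $Y\ne0$ and $H_k=X(L_k-\Lambda_kI)L_kX^*\preceq0$. This gives the contradiction
\[
0<\re\tr\big(\Pi(I+G(s))YY^*\big)=\sum\nolimits_k\re\tr(\Pi_kH_k)\le0.
\]
Feasibility is an open condition on $s$, so a whole neighborhood of $s$ is free of roots.

Conversely, suppose that \eqref{eq:dg} is infeasible. As $Z$ ranges over the positive semidefinite matrices of trace one, the tuples of diagonal blocks of $(I+G(s))Z$ form a compact convex set. This set meets the closed cone of tuples of Hermitian negative semidefinite matrices, since a strictly separating functional $\sum_k\re\tr(\Pi_k\,\cdot)$ would solve \eqref{eq:dg}. Factoring $Z=YY^*$, we obtain $Y\ne0$ with $H_k=H_k^*\preceq0$ for all $k$.

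Hence $S_k=XY_k^*$ is Hermitian and $Y_kY_k^*\preceq\Lambda_kS_k$. In particular, $X\ne0$, and the range of $Y_k$ lies in that of $S_k$. Using the pseudoinverse, set $Q_k^\top=Y_k^*S_k^+Y_k\succeq0$. Then $XQ_k^\top=S_kS_k^+Y_k=Y_k$ and
\[
\|Q_k\|=\big\|(S_k^+)^{1/2}Y_kY_k^*(S_k^+)^{1/2}\big\|\le\Lambda_k.
\]
So $X$ solves \eqref{eq:master}, and Lemma~\ref{lem:root} gives roots arbitrarily close to $s$.

(ii) Multiply all delays of a network in $\mc N$ by $t\in[0,1]$. At $t=0$, it achieves a consensus by Theorem~\ref{thm:free}. The value $\chi(0)\ne0$ does not depend on $t$. If $\jmath\omega$, $\omega>0$, were a root for some $t>0$, then $\jmath t\omega$ would be a root of the network with weights $tw_e$ and the original delays. That network is in $\mc N$, contrary to (i). The continuity principle completes the proof.
\end{proof}

\section{Two-layer networks and examples}
\label{sec:two}
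For two layers with unit intra-layer weights, the delay-independent condition of \cite{Vu} is $|ab|<1$, where $a$ and $b$ are the cross-layer entries. For a library, the threshold also has a closed form.

\begin{Corollary}\label{cor:two}
If $A_k=\left[\begin{smallmatrix}1&a_k\\ b_k&1\end{smallmatrix}\right]$ for all $k$, then
\[
\gamma_{\rm het}^{-2}=\max_{\alpha}\Big(\sum\nolimits_k\alpha_k|a_k|\Big)\Big(\sum\nolimits_k\alpha_k|b_k|\Big),
\]
where $\alpha$ ranges over the probability vectors.
\end{Corollary}
\begin{proof}
The set $\bigcup_{|z|\le\gamma}\mc A(z)$ is invariant under conjugation by $\Sigma=\diag(1,-1)$. Averaging $P$ and $\Sigma P\Sigma$, we may take $P=\diag(p_1,p_2)$. The strict inequalities in \eqref{eq:mult} become $\re p_1,\re p_2>0$ and
\[
\gamma\big(|p_1||a_k|+|p_2||b_k|\big)<2\sqrt{\re p_1\re p_2}\qquad\forall k.
\]
They are preserved when $p_1,p_2$ are replaced by their real parts. Hence $\gamma_{\rm het}^{-1}=\inf_{t>0}\max_\alpha\frac12\sum_k\alpha_k(t|a_k|+|b_k|/t)$. This expression is convex in $t$ and linear in $\alpha$, so the minimax theorem gives the formula.
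\end{proof}

For $g>0$, consider the patterns
\[
A_1=\begin{bmatrix}1&g\\0&1\end{bmatrix},\qquad A_2=\begin{bmatrix}1&0\\-g&1\end{bmatrix}.
\]
When repeated alone with no intra-layer delay, each tolerates all cross-layer delays for every $g$. For their mixture, Corollary~\ref{cor:two} gives $\gamma_{\rm het}=2/g$, so the threshold is $g=2$.

{\flushleft\emph{Consensus without a common Lyapunov function:}} Let $\beta=g/2$ and $c=1+\jmath\beta$. In the orthonormal basis $(1,\jmath)^\top/\sqrt2$, $(\jmath,1)^\top/\sqrt2$, the two patterns are $\left[\begin{smallmatrix}c&\pm\beta\\ \pm\beta&\bar c\end{smallmatrix}\right]$. Conjugation by $\Sigma$ exchanges them, so we may take $P=\diag(p,\bar q)$ in this basis. Condition \eqref{eq:mult} becomes $\im p\le0\le\im q$, $\re(pc)>0$, $\re(qc)>0$ and
\begin{equation}\label{eq:ex}
4\re(pc)\re(qc)>\beta^2|p+q|^2.
\end{equation}
For $p=\bar c/c$ and $q=1$, the sign conditions hold and \eqref{eq:ex} reads $4>4\beta^2/(1+\beta^2)$. Hence every delay-free network over $\{A_1,A_2\}$ achieves a consensus, for every $g$. A common quadratic Lyapunov function corresponds to real $p,q>0$. By \eqref{eq:ex}, it exists only for $g<2$.

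{\flushleft\emph{Identity links can destroy consensus:}} Now take the library $\{A_1,A_2,I\}$, which adds the conditions $\re p,\re q>0$. For $g<4$, the choice $p=\epsilon-\jmath$, $q=1$ with small $\epsilon>0$ gives a multiplier. All delay-free networks then achieve a consensus.

Let $g>4$, and suppose that a weak multiplier exists. It has a nonzero trace, because $\He P$ and $\He(\jmath P)$ are positive semidefinite. Its diagonal part is therefore a weak multiplier too. Put $u=\re(p+q)$, $v=-\im(p+q)$ and $y=\re(qc)$. The sign conditions give $0\le y\le u$, and the non-strict form of \eqref{eq:ex} gives
\[
\beta^2(u^2+v^2)\le4y(u+\beta v-y)\le4u^2+\beta^2v^2.
\]
Since $\beta>2$, we get $u=y=0$, then $v=0$, and finally $p=q=0$, a contradiction. By Lemma~\ref{lem:weak}, some sparse delay-free network is unstable.

Every convex combination of $A_1,A_2,I$ has eigenvalues with real part one. Hence all delay-free networks with commuting Laplacians achieve a consensus for every $g$. The threshold $g=4$ is caused entirely by non-commutativity.

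{\flushleft\emph{A three-layer example with delays:}} Take $D_1=D_2=I$, $C_1=g(E_{12}+E_{23})$, $C_2=g(E_{21}-E_{32})$ and $\tau_{1,e}=0$. Every complex linear combination of $C_1$ and $C_2$ is nilpotent. A network whose type Laplacians commute therefore achieves a consensus for all $g$ and all cross-layer delays.

For general networks, $P=I$ gives $\gamma_{\rm het}\ge\sqrt2/g$. Conversely, averaging a multiplier over conjugation by $\diag(1,\zeta,\zeta^2)$, $|\zeta|=1$, makes it diagonal, with real parts $r_1,r_2,r_3>0$. Testing \eqref{eq:mult} on vectors with moduli $(1,\sqrt2,1)$ and suitable phases gives
\[
r_1+2r_2+r_3>\sqrt2\,\gamma g\max\{r_1+r_2,\ r_2+r_3\}.
\]
Thus $\gamma_{\rm het}=\sqrt2/g$. By Theorem~\ref{thm:cross}, link-dependent cross-layer delays destabilize some sparse network exactly when $g>\sqrt2$.

\section{Conclusions}
\label{sec:end}
Every tuple of real positive definite matrices occurs on a common invariant subspace of graph Laplacians. As a result, LMIs whose size is independent of the number of agents decide robust delay-free consensus on all connected undirected graphs. They also give the exact threshold for harmless cross-layer delays when the intra-layer couplings are positive and delay-free, and they locate the roots under both delays when each pattern has its own spectral bound. We have not obtained the exact two-delay region under a single bound on $\lambda_{\max}(L)$. That problem, direction-dependent delays, and the restriction to trees or planar graphs remain for future work.

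\begin{thebibliography}{99}
\bibitem{Olfati} R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Automat. Control}, vol.~49, 2004.

\bibitem{Bliman} P.-A. Bliman and G. Ferrari-Trecate, ``Average consensus problems in networks of agents with delayed communications,'' \emph{Automatica}, vol.~44, 2008.

\bibitem{Trinh} M. H. Trinh \emph{et al.}, ``Matrix-weighted consensus and its applications,'' \emph{Automatica}, vol.~89, pp.~415--419, 2018.

\bibitem{Zhao} L. Zhao and Y. Chen, ``Decentralized design of leader-following consensus protocols for asymmetric matrix-weighted heterogeneous multiagent systems,'' arXiv:2603.16198, 2026.

\bibitem{Vu} H. H. Vu, Q. N. Nguyen, T. V. Pham, C. V. Nguyen, and M. H. Trinh, ``Consensus seeking in diffusive multidimensional networks with a repeated interaction pattern and time-delays,'' arXiv:2402.15677, 2024.

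\bibitem{Pecora} L. M. Pecora and T. L. Carroll, ``Master stability functions for synchronized coupled systems,'' \emph{Phys. Rev. Lett.}, vol.~80, 1998.

\bibitem{Sorrentino} F. Sorrentino, ``Synchronization of hypernetworks of coupled dynamical systems,'' \emph{New J. Phys.}, vol.~14, 2012.

\bibitem{Genio} C. I. del Genio, J. G\'omez-Garde\~nes, I. Bonamassa, and S. Boccaletti, ``Synchronization in networks with multiple interaction layers,'' \emph{Sci. Adv.}, vol.~2, 2016.

\bibitem{Wang} D. Wang, W. Chen, and L. Qiu, ``Synchronization of diverse agents via phase analysis,'' arXiv:2211.04261, 2022.

\bibitem{Vorobev} P. Vorobev, S. Chevalier, and K. Turitsyn, ``Decentralized stability rules for microgrids,'' in \emph{Proc. American Control Conf.}, 2019, pp.~2596--2601.

\bibitem{Gorbunov} A. Gorbunov, Y. Chen, P. Vorobev, J. Ma, and G. Verbi\v c, ``Dynamic passivity multipliers for plug-and-play stability certificates of converter-dominated grids,'' arXiv:2602.09150, 2026.

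\bibitem{Peng} X. Peng and F. Liu, ``Information-induced conservatism frontier of distributed stability certificates,'' arXiv:2610.29757, 2026.

\bibitem{Meinsma} G. Meinsma, T. Iwasaki, and M. Fu, ``When is $(D,G)$-scaling both necessary and sufficient,'' \emph{IEEE Trans. Automat. Control}, vol.~45, 2000.

\bibitem{Hale} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.

\bibitem{Seymour} P. D. Seymour and T. Zaslavsky, ``Averaging sets: A generalization of mean values and spherical designs,'' \emph{Adv. Math.}, vol.~52, pp.~213--240, 1984.

\bibitem{Cho} Y.-S. Cho and K. S. Narendra, ``An off-axis circle criterion for the stability of feedback systems with a monotonic nonlinearity,'' \emph{IEEE Trans. Automat. Control}, vol.~13, 1968.

\bibitem{Dritschel} M. A. Dritschel and J. Rovnyak, ``The operator Fej\'er--Riesz theorem,'' in \emph{A Glimpse at Hilbert Space Operators}. Birkh\"auser, 2010.

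\bibitem{Fan} M. K. H. Fan, A. L. Tits, and J. C. Doyle, ``Robustness in the presence of mixed parametric uncertainty and unmodeled dynamics,'' \emph{IEEE Trans. Automat. Control}, vol.~36, 1991.
\end{thebibliography}

\end{document}
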